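# A General Iterative Method for Nonaccretive Relaxed Cocoercive Inclusions in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve the variational inclusion $0\in\Psi x+Mx$ in real Banach spaces without assuming that $\Psi+M$ is accretive. Here $\Psi$ is $L$-Lipschitzian, $M$ is $m$-accretive, the sum is $(c,d)$-relaxed cocoercive with $c,d\ge0$ and $cL^2<d+L$, and a solution exists, which is automatic if $d>0$. An explicit forward-backward method attains residual $O(1/n)$ with $O(n\log\log n)$ evaluations in every Banach space, and with $O(n)$ evaluations in $q$-uniformly smooth spaces. It converges strongly in uniformly smooth spaces. For deterministic methods, the condition $cL^2<d+L$ is sharp already in $\ell^2$; in $\ell^p$, $p>2$, relaxed cocoercivity at a solution alone permits no uniform rate for any $c>0$. We also obtain residual $O(1/n)$ with $O(n)$ evaluations, in every Banach space, for strict pseudocontractions in the norm sense that have a fixed point.

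## 1. Introduction

Let $E$ be a real Banach space, and let $J(x)=\{j\in E^*:\langle x,j\rangle=\|x\|^2=\|j\|^2\}$ be its normalized duality mapping. The modulus of smoothness
$$\rho_E(\tau)=\sup\Big\{\tfrac12\big(\|x+\tau y\|+\|x-\tau y\|\big)-1:\ \|x\|=1,\ \|y\|\le1\Big\}\tag{1.1}$$
satisfies $\rho_E(\tau)\le\tau$, and $\rho_E(\tau)/\tau$ is nondecreasing. We call $E$ *uniformly smooth* if this quotient tends to $0$ as $\tau\to0$, and *$q$-uniformly smooth*, $1<q\le2$, if $\rho_E(\tau)\le K\tau^q$ for some $K$. The spaces $L^p$, $1<p<\infty$, have the latter property with $q=\min\{p,2\}$.

We identify an operator $A:E\to2^E$ with its graph.

**Definition 1.1.** Let $c,d\ge0$.

(i) $A$ is *$(c,d)$-relaxed cocoercive* if, for all $(y,v),(y',v')\in A$, some $j\in J(y-y')$ satisfies
$$\langle v-v',j\rangle\ge-c\|v-v'\|^2+d\|y-y'\|^2.\tag{1.2}$$

(ii) $A$ is *accretive* if (1.2) holds with $c=d=0$.

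(iii) An accretive operator $M$ is *$m$-accretive* if $I+\rho M$ is onto for all $\rho>0$. Its resolvents $J_{(M,\rho)}=(I+\rho M)^{-1}$ are then nonexpansive, and its graph is closed.

Given an $L$-Lipschitzian mapping $\Psi:E\to E$, $L>0$, and an $m$-accretive operator $M$, we consider the following problem. Find $x^*\in E$ such that
$$0\in\Psi x^*+Mx^*.\tag{1.3}$$
Its solution set is denoted by $\Omega$. An *evaluation* is the computation of one value of $\Psi$ or of a resolvent of $M$. Two special cases are the following.

(1) The system of variational inclusions
$$0\in x^*-y^*+\rho_1(\Psi_1y^*+M_1x^*),\qquad0\in y^*-x^*+\rho_2(\Psi_2x^*+M_2y^*)\tag{1.4}$$
is problem (1.3) in $E\times E$.

(2) The choice $M=I$, $\Psi=-T$ gives the fixed point problem for $T$. As in [1], we call $T$ a *$\nu$-strict pseudocontraction*, $0\le\nu<1$, if
$$\|Tx-Ty\|^2\le\|x-y\|^2+\nu\|(I-T)x-(I-T)y\|^2.\tag{1.5}$$
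Most results in Banach spaces use a different definition, stated through $J$, which makes $I-T$ accretive.

Qin et al. [2] solved (1.4) for cocoercive mappings. Kamraksa and Wangkeeree [1] passed to Lipschitzian relaxed cocoercive mappings, in strictly convex and 2-uniformly smooth spaces with a weakly sequentially continuous duality mapping. Their step sizes exist only if $cL^2<d$.

**Remark 1.2.** If $\Psi$ is $(c,d)$-relaxed cocoercive and $cL^2<d$, then $\Psi$ is strongly accretive with constant $d-cL^2$. Thus [1] does not reach the nonaccretive mappings that (1.2) was designed to admit. To go further, we impose (1.2) on the sum $\Psi+M$; Example 3.13 shows why.

In Hilbert spaces, $(c,0)$-relaxed cocoercive operators are called cohypomonotone [3, 4]. Residual $\varepsilon$ can be reached with $O(1/\varepsilon)$ evaluations when $cL<1/2$ [5, 6]. Alacaoglu, Kim, and Wright enlarged this range.

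**Theorem AKW** (see [7]). *In a Euclidean space, let $\Psi+M$ be maximally $c$-cohypomonotone with a zero, and let $cL<1$. Then residual $\varepsilon$ is reached with $O(\varepsilon^{-1})$ evaluations up to a logarithmic factor, independently of the dimension. If the inequality is assumed only at one solution, $O(\varepsilon^{-2})$ evaluations suffice up to a logarithmic factor.*

The first assertion rests on the fact that an average of the identity and a resolvent of $\Psi+M$ is nonexpansive. This fails in $\ell^p$, $p>2$, however small $cL$ is (Example 3.12). Hence the Banach space theory of accretive operators and nonexpansive mappings [8–10] cannot be applied through that reduction. Diakonikolas [11] treats a different class of expansive mappings in normed spaces, and Huang et al. [12] treat generalized monotone operators from $E$ to $E^*$. We know of no earlier convergence theorem for (1.3) in general Banach spaces that covers nonaccretive operators satisfying (1.2).

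In this paper, motivated by [1, 7], we show that the Hilbert space range is valid in every Banach space. Our standing hypothesis is

**(H)** $\Psi$ is $L$-Lipschitzian, $M$ is $m$-accretive, and $A=\Psi+M$ is $(c,d)$-relaxed cocoercive with $cL^2<d+L$.

When $\Omega\ne\emptyset$, Theorem 3.6 gives a residual rate in arbitrary Banach spaces and strong convergence in uniformly smooth spaces. Theorem 3.8 treats (1.5). Theorems 3.9 and 3.10 show that neither the threshold nor the two-point form of (1.2) can be given up.

The main device is an anchored iteration with slowly fading memory, which absorbs the expansion of the resolvent at every time scale. It builds on several known ideas. The anchor is Halpern's [13], and the correction after an inexact resolvent comes from [14, 15]. Recursive bounds for all pairs of iterates follow [16], and our regrouping of terms is a form of Mineka's coupling [17]. The proof of Theorem 3.5 combines the arguments of Reich [8] and Lim and Xu [18].

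## 2. Preliminaries

We begin with four known results.

**Lemma 2.1** (see [19]). *A uniformly smooth space is reflexive, and $J$ is single valued and uniformly continuous on bounded sets. Moreover,*
$$\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle.\tag{2.1}$$

**Lemma 2.2** (see [1, Proposition 1.3]). *A retraction $P$ of a smooth space $E$ onto a subset $\Omega$ is sunny and nonexpansive if and only if $\langle u-Pu,J(z-Pu)\rangle\le0$ for all $u\in E$ and $z\in\Omega$.*

**Lemma 2.3** (see [20]). *A uniformly smooth space has uniform normal structure. That is, there is $\zeta<1$ such that every nonempty bounded closed convex set $C$ lies in a closed ball of radius $\zeta\operatorname{diam}C$ centered in $C$.*

**Lemma 2.4** (see [21]). *In an infinite-dimensional normed space, there is a Lipschitzian retraction of the closed unit ball onto the unit sphere.*

Next we fix the coefficients of the method. Put $g(t)=1+\ln t$ and, for integers $n,k,h\ge1$,
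$$Q_k=\frac1{k\,g(k)^2},\qquad\omega_k=Q_k-Q_{k+1},\qquad\pi_{n,k}=\omega_k\Big(1-\frac kn\Big)_+^2,\qquad\alpha_n=1-\sum_{k}\pi_{n,k}.\tag{2.2}$$
We also put
$$\phi(h)=h+\frac h{g(h)},\qquad\gamma(t)=\frac{10^{-6}}{\ln^4(\mathrm e+t)}\quad(t\ge0),\qquad b=10^{-16}.\tag{2.3}$$

**Lemma 2.5.** *The following hold.*

(a) *The sequence $\{\omega_k\}$ is positive and nonincreasing, $\sum\omega_k=1$, and $\sum k\omega_k\le2$. Moreover,*
$$\frac1n\le\alpha_n\le\frac4n,\qquad\sum_{k<n}\frac{\pi_{n,k}}{n-k}\le\frac1n-\frac1{n^2}.$$

(b) *$h\le\phi(h)\le2h$, and $\big(2\phi(h)-\phi(2h)\big)\sum_{h<k\le2h}\omega_k\ge1/(6g(2h)^4)$.*

(c) *$2\sqrt b\le\gamma(2)/2$, and $4b/t\le\gamma(t)/2$ for $t\ge2$.*

*Proof.* The function $1/(tg(t)^2)$ is convex and decreasing on $[1,\infty)$, with integral $1$. This gives the assertions on $\omega_k$, since $\sum k\omega_k=\sum Q_k$. The rest of (a) follows from $1/n\le1-(1-k/n)_+^2\le2k/n$ and $\pi_{n,k}/(n-k)=\omega_k(n-k)/n^2$.

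For (b), we have
$$2\phi(h)-\phi(2h)=\frac{2h\ln2}{g(h)g(2h)}\ge\frac h{g(2h)^2},\qquad Q_{h+1}-Q_{2h+1}\ge\frac{Q_{h+1}}3\ge\frac1{6h\,g(2h)^2}.$$
For (c), use $\ln^4(\mathrm e+2)<6$ and $\ln^4(\mathrm e+t)\le12t$ for $t\ge2$. □

## 3. Main Results

We first construct the resolvents of $A$ and approximate them by finitely many forward-backward steps.

**Lemma 3.1.** *Assume (H). There is $\kappa\ge1$, depending only on $cL$ and $d/L$, such that*
$$\|y-y'\|\le\kappa\|y-y'+\lambda(v-v')\|\tag{3.1}$$
*for all $(y,v),(y',v')\in A$ and $\lambda>0$. For $\lambda>c$, one may replace $\kappa$ by $k_\lambda=(\lambda+3c)/(\lambda-c)$.*

*Proof.* Let $y\ne y'$ and $\mu=\|y-y'+\lambda(v-v')\|/\|y-y'\|$. We may assume $\mu\le1$. The accretivity of $M$ gives $\mu\ge1-\lambda L$.

Since $\lambda\|v-v'\|\le(1+\mu)\|y-y'\|$, pairing with the functional in (1.2) gives $\mu\ge1+\lambda d-(c/\lambda)(1+\mu)^2$. As $(1+\mu)^2\le1+3\mu$, we obtain
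$$\mu\ge\frac{1+\lambda d-c/\lambda}{1+3c/\lambda}.$$
This proves the last assertion. By (H), the right side is positive at $\lambda=1/L$, hence at some $\lambda_0<1/L$. It is nondecreasing on $[\lambda_0,\infty)$. For $\lambda\le\lambda_0$, use $\mu\ge1-\lambda_0L$. □

From now on, the inequality $cL^2<d+L$ is used only through (3.1).

For $\lambda>0$ and $x\in E$, define $H_{\lambda,x}:A\to A$ recursively. If $\lambda\le1/(2L)$, let $H_{\lambda,x}(y,v)=(y^+,v^+)$, where
$$y^+=J_{(M,\lambda)}(x-\lambda\Psi y),\qquad v^+=\frac{x-y^+}\lambda-\Psi y+\Psi y^+.\tag{3.2}$$
Otherwise, put $\theta=5\kappa/(5\kappa+1)$ and $x'=\theta x+(1-\theta)y$, and let
$$H_{\lambda,x}(y,v)=H_{\theta\lambda,x'}\big(H_{\theta\lambda,x'}(y,v)\big).\tag{3.3}$$
The number of evaluations in $H_{\lambda,x}$ depends only on $\kappa$ and $\lambda L$.

For $\lambda\ge1/L$ and $0<\sigma\le1$, define $\mathcal S_{\lambda,\sigma}x\in A$ as follows. Start from the pair $(y^0,v^0)$ given by formula (3.2) with step $1/L$ and $y=x$. Then apply $H_{\lambda,x}$ exactly $\lceil\log_2(12\lambda L(\kappa+2)/\sigma)\rceil$ times.

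**Lemma 3.2.** *Assume (H).*

(i) *The mapping $H_{\lambda,x}$ reduces $\|y+\lambda v-x\|$ by a factor of at least two.*

(ii) *For every $\lambda>0$, $R_\lambda=(I+\lambda A)^{-1}$ is defined on $E$ and is $\kappa$-Lipschitzian. It is $k_\lambda$-Lipschitzian if $\lambda>c$.*

(iii) *The pair $(y,v)=\mathcal S_{\lambda,\sigma}x$ satisfies*
$$\|y+\lambda v-x\|\le\sigma\lambda\|v\|.\tag{3.4}$$

*Proof.* (i) Write $\xi=y+\lambda v-x$. In case (3.2), the identity $y=J_{(M,\lambda)}(y+\lambda v-\lambda\Psi y)$ gives $\|y^+-y\|\le\|\xi\|$. The new error is $\lambda(\Psi y^+-\Psi y)$, whose norm is at most $\|\xi\|/2$.

In case (3.3), we use induction on the depth of the recursion. We have $y+\theta\lambda v-x'=\theta\xi$. Hence the output $(y^+,v^+)$ has error $\xi'=y^++\theta\lambda v^+-x'$ with $\|\xi'\|\le\theta\|\xi\|/4$. By (3.1), $\|y^+-y\|\le\frac54\kappa\|\xi\|$. Therefore
$$\|y^++\lambda v^+-x\|=\Big\|\frac{\xi'}\theta-\frac{y^+-y}{5\kappa}\Big\|\le\frac{\|\xi\|}2.$$

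(ii) By (i) and (3.1), the iterates of $H_{\lambda,x}$ form a Cauchy sequence in the closed graph $A$. Their limit solves $y+\lambda v=x$. Now apply Lemma 3.1.

(iii) Put $\bar y=R_\lambda x$, $\bar v=(x-\bar y)/\lambda$, and $r=\|x-\bar y\|$. Since $\bar y=J_{(M,1/L)}(\bar y+(\bar v-\Psi\bar y)/L)$, we have $\|y^0-\bar y\|\le3r$. Thus $\|x-y^0\|\le4r$, $\|v^0\|\le8Lr$, and
$$\|y^0+\lambda v^0-x\|\le12\lambda Lr.\tag{3.5}$$
By (i), the final error $\xi$ satisfies $(\kappa+2)\|\xi\|\le\sigma r$. On the other hand,
$$r\le\|x-y\|+\kappa\|\xi\|\le\lambda\|v\|+(\kappa+1)\|\xi\|.$$
These two inequalities give (3.4). □

The next lemma bounds the expansion of one corrected step. The bound improves when the points are far apart in comparison with their residuals.

**Lemma 3.3.** *Assume (H), and let $c/\lambda\le b$ and $0<\sigma\le1$. Suppose that $(y,v),(y',v')\in A$ satisfy (3.4) for $x,x'$, respectively. Put $z=x-\lambda v$ and $z'=x'-\lambda v'$, and let $s\ge\lambda\|v\|+\lambda\|v'\|$. Then*
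$$\|z-z'\|\le\|x-x'\|+(2\sigma+\sqrt b)s.\tag{3.6}$$
*If $\|z-z'\|\ge ts$ with $t\ge2$, then*
$$\|z-z'\|\le\|x-x'\|+\Big(t\rho_E\Big(\frac{2\sigma}t\Big)+\frac{2b}t\Big)s.\tag{3.7}$$

*Proof.* We may assume $s>0$. Put $X=x-x'$, $Y=y-y'$, $Z=z-z'$, $G=X-Z$, and $W=Y-Z$. Then $\|G\|\le s$ and $\|W\|\le\sigma s$.

If $Y\ne0$, (1.2) provides a functional $f$ of norm one with $f(Y)=\|Y\|$ and $f(G)\ge-bs^2/\|Y\|$. We have $\|X\|\ge f(Z)+f(G)$ and $f(Z)\ge2\|Y\|-\|Y+W\|$. Since $Z=Y-W$, it follows that
$$\|Z\|-\|X\|\le2\|Y\|\,\rho_E\Big(\frac{\sigma s}{\|Y\|}\Big)+\frac{bs^2}{\|Y\|}.\tag{3.8}$$
This gives (3.6) if $\|Y\|>\sqrt b\,s$. Otherwise (3.6) follows from $\|Z\|\le\|Y\|+\|W\|$.

If $\|Z\|\ge ts$ with $t\ge2$, then $\|Y\|\ge ts/2$. The right side of (3.8) is nonincreasing in $\|Y\|$, so (3.7) follows. □

The following lemma is the central estimate. It involves no operator and holds in every normed space.

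**Lemma 3.4.** *Let $u,x^*\in E$ and $D=\|u-x^*\|$. Let $\{x_n\}$ and $\{z_n\}$ satisfy*
$$x_n=\alpha_nu+\sum_{k=1}^{n-1}\pi_{n,k}z_{n-k},\qquad n\ge1,\tag{3.9}$$
*and put $r_n=\|x_n-z_n\|$. Assume the following.*

(A) *$\|z_n-x^*\|\le\|x_n-x^*\|+\gamma(0)r_n$ for all $n$.*

(B) *If $m<n$, $s\ge r_m+r_n$, $0\le t\le m$, and $\|z_n-z_m\|\ge ts$, then $\|z_n-z_m\|\le\|x_n-x_m\|+\gamma(t)s$.*

*Then, for all $n\ge1$ and $1\le m<n$,*
$$\|z_n-x^*\|\le2D,\qquad r_n\le\frac{100D}n,\qquad\|z_n-z_m\|\le\frac{20D\,\phi(n-m)}n.\tag{3.10}$$

*Proof.* Suppose that (3.10) holds for all indices smaller than $n$. By (3.9),
$$\|x_i-x^*\|\le(2-\alpha_i)D\le2D-D/i,\qquad i\le n.\tag{3.11}$$

First, we show that for $h=n-m\le n/5$,
$$\|x_n-x_m\|\le\frac{20D\,\phi(h)}n-\frac{5D}{6n\,g(2h)^4}.\tag{3.12}$$
Here $m\ge4n/5\ge4h$. With $\Delta_k=z_{n-k}-z_{m-k}$, we have
$$x_n-x_m=\sum_{k<m}\pi_{m,k}\Delta_k+\sum_{k<n}(\pi_{n,k}-\pi_{m,k})(z_{n-k}-u).$$
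Since $0\le\pi_{n,k}-\pi_{m,k}\le2\omega_kkh/(nm)$ and $\|z_{n-k}-u\|\le3D$, the second sum has norm at most $15Dh/n^2$.

In the first sum, $\|\Delta_k\|\le20D\phi(h)/(n-k)$. For $1\le k\le h$, we group the terms with indices $k$ and $k+h$. They telescope:
$$\Delta_k+\Delta_{k+h}=z_{n-k}-z_{n-k-2h}.$$
Since $\pi_{m,k}\ge\pi_{m,k+h}\ge\omega_{k+h}/4$, we obtain
$$\begin{aligned}\|\pi_{m,k}\Delta_k+\pi_{m,k+h}\Delta_{k+h}\|&\le\frac{20D}{n-k}\Big[(\pi_{m,k}-\pi_{m,k+h})\phi(h)+\pi_{m,k+h}\phi(2h)\Big]\\&\le20D\phi(h)\Big[\frac{\pi_{m,k}}{n-k}+\frac{\pi_{m,k+h}}{n-k-h}\Big]-\frac{5D}n\,\omega_{k+h}\big(2\phi(h)-\phi(2h)\big).\end{aligned}$$
Sum over $k\le h$ and add the terms with $k>2h$. Using $\pi_{m,k}\le\pi_{n,k}$ and Lemma 2.5, we get
$$\Big\|\sum_{k<m}\pi_{m,k}\Delta_k\Big\|\le20D\phi(h)\Big(\frac1n-\frac1{n^2}\Big)-\frac{5D}{6n\,g(2h)^4}.$$
As $15h\le20\phi(h)$, this proves (3.12).

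For $h>n/5$, (3.11) gives $\|x_n-x_m\|\le4D\le20Dh/n$. Thus $\|x_n-x_{n-k}\|\le40Dk/n$ for all $k<n$.

Next, we bound $r_n$. Put $\eta=\gamma(0)=10^{-6}$. By (3.9), (A), and (B) with $t=0$,
$$\begin{aligned}r_n&\le\alpha_n\|u-z_n\|+\sum_{k<n}\pi_{n,k}\|z_{n-k}-z_n\|\\&\le\alpha_n(3D+\eta r_n)+\sum_{k<n}\pi_{n,k}\Big(\frac{40Dk}n+\eta r_n+\frac{100\eta D}{n-k}\Big)\le\frac{(92+100\eta)D}n+\eta r_n.\end{aligned}$$
Hence $r_n\le100D/n$. Now (A) and (3.11) give $\|z_n-x^*\|\le2D$.

Finally, we prove the third inequality in (3.10). For $h>n/5$, it follows from $\|z_n-z_m\|\le4D$. Suppose that it fails for some $h\le n/5$. Take $s=225D/n\ge r_m+r_n$ and $t=h/12\le m$. Then $\|z_n-z_m\|\ge ts$, and $g(2h)=\ln(24\mathrm et)\le6\ln(\mathrm e+t)$. Consequently,
$$\gamma(t)s\le\frac{225\cdot6^4\cdot10^{-6}D}{n\,g(2h)^4}\le\frac{5D}{6n\,g(2h)^4}.$$
By (B) and (3.12), $\|z_n-z_m\|\le20D\phi(h)/n$, a contradiction. □

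To identify the limit of the method, we extend Reich's theorem [8] to relaxed cocoercive operators.

**Theorem 3.5.** *Let $E$ be uniformly smooth. Assume (H) and $\Omega\ne\emptyset$. Then the strong limit $Pu=\lim_{\lambda\to\infty}R_\lambda u$ exists for every $u\in E$, and $P$ is the sunny nonexpansive retraction of $E$ onto $\Omega$.*

*Proof.* Each $R_\lambda$ fixes $\Omega$, so $\{R_\lambda x:\lambda>0\}$ is bounded for every $x$. If $a_n\in Aw_n$ and $a_n\to0$, the identity $w_n=R_\lambda(w_n+\lambda a_n)$ gives, for fixed $\lambda>c$,
$$\|R_\lambda x-w_n\|\le k_\lambda\|x-w_n\|+o(1).\tag{3.13}$$

Let $\lambda_n\to\infty$ and $w_n=R_{\lambda_n}u$. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$, and put $\varphi(x)=\lim_{\mathcal U}\|x-w_n\|$. By reflexivity, the closed set $K_0$ of minimizers of $\varphi$ is nonempty.

We first show that $K_0$ meets $\Omega$. Put $\delta(x)=\limsup_{j}\|R_jx-x\|$, where $j$ runs through the positive integers. Since $k_j\to1$, the function $\delta$ is 2-Lipschitzian. Fix $x\in K_0$, and let $C_i$ be the closed convex hull of $\{R_jx:j\ge i\}$. For $j>l>c$,
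$$\|R_jx-R_lx\|=\Big\|R_l\Big(\frac ljx+\Big(1-\frac lj\Big)R_jx\Big)-R_lx\Big\|\le k_l\|R_jx-x\|.$$
Hence $\lim_i\operatorname{diam}C_i\le\delta(x)$. Let $x'$ be a weak cluster point of centers of the sets $C_i$ provided by Lemma 2.3. By weak lower semicontinuity,
$$\limsup_j\|R_jx-x'\|\le\zeta\delta(x).$$

Since $x'\in\bigcap_iC_i$, every continuous convex function $f$ satisfies $f(x')\le\limsup_jf(R_jx)$. We apply this to $\varphi$, to $\|\cdot-x\|$, and to $\|\cdot-R_lx'\|$. Using (3.13) for the sequences $\{w_n\}$ and $\{R_jx\}$, we obtain
$$x'\in K_0,\qquad\|x'-x\|\le\delta(x),\qquad\|x'-R_lx'\|\le k_l\zeta\delta(x).$$
Thus $\delta(x')\le\zeta\delta(x)$. Repeating this construction gives a Cauchy sequence with a limit $\bar x\in K_0$ such that $\delta(\bar x)=0$. Then $R_j\bar x\to\bar x$, and the closedness of $A$ gives $\bar x\in\Omega$.

Next, (1.2) gives, for $z\in\Omega$,
$$\langle u-w_n,J(z-w_n)\rangle\le\frac c{\lambda_n}\|u-w_n\|^2\to0.\tag{3.14}$$
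With $z=\bar x$, this reads $\|w_n-\bar x\|^2\le\langle u-\bar x,J(w_n-\bar x)\rangle+o(1)$.

Apply (2.1) to the inequality $\varphi(\bar x)^2\le\varphi(\bar x+t(u-\bar x))^2$, divide by $t$, and let $t\downarrow0$. The uniform continuity of $J$ gives $\lim_{\mathcal U}\langle u-\bar x,J(w_n-\bar x)\rangle\le0$. Hence $w_n\to\bar x$ along $\mathcal U$, and (3.14) yields
$$\langle u-\bar x,J(z-\bar x)\rangle\le0,\qquad z\in\Omega.\tag{3.15}$$
Adding these inequalities for two solutions in $\Omega$ shows that they coincide. So $\bar x$ does not depend on $\{\lambda_n\}$ or $\mathcal U$. Lemma 2.2 completes the proof. □

We can now state the main theorem.

**Theorem 3.6.** *Let $E$ be a real Banach space. Assume (H) and $\Omega\ne\emptyset$. Let $u\in E$ and $\lambda=\max\{1/L,c/b\}$. Let $\{\sigma_n\}$ be a positive nonincreasing sequence such that*

(C1) $\sigma_1\le\gamma(2)/4$,

(C2) $t\rho_E(2\sigma_n/t)\le\gamma(t)/2$ *for* $2\le t\le n$.

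*For $n\ge1$, define*
$$\begin{aligned}x_n&=\alpha_nu+\sum_{k=1}^{n-1}\pi_{n,k}z_{n-k},\\(y_n,v_n)&=\mathcal S_{\lambda,\sigma_n}x_n,\\z_n&=x_n-\lambda v_n.\end{aligned}\tag{3.16}$$
*Then the following hold.*

(i) *$v_n\in\Psi y_n+My_n$, and*
$$\|v_n\|\le\frac{100\operatorname{dist}(u,\Omega)}{\lambda n}\le\frac{100L\operatorname{dist}(u,\Omega)}n.$$

(ii) *In every space one may take $\sigma_n=\gamma(n+1)/4$. The first $n$ steps then use at most $Cn\ln\ln(n+2)$ evaluations, where $C$ depends only on $cL$ and $d/L$.*

(iii) *If $\rho_E(\tau)\le K\tau^q$ with $q>1$, one may take $\sigma_n$ constant. The first $n$ steps then use at most $Cn$ evaluations, where $C$ depends only on $cL$, $d/L$, $K$, and $q$.*

(iv) *If $E$ is uniformly smooth, then $\{x_n\}$, $\{y_n\}$, and $\{z_n\}$ converge strongly to $Pu$, the unique solution in $\Omega$ of the variational inequality (3.15).*

*Proof.* First, we verify the hypotheses of Lemma 3.4 for any $x^*\in\Omega$. Here $r_n=\lambda\|v_n\|$. For $m<n$, Lemma 3.3 applies with $\sigma=\sigma_m$. Condition (B) follows from (3.6), (C1), and Lemma 2.5(c) when $t<2$. It follows from (3.7), (C2), and Lemma 2.5(c) when $2\le t\le m$. Condition (A) follows from (3.6) with $x'=y'=x^*$ and $v'=0$. Lemma 3.4 now gives (i) and shows that all the sequences are bounded.

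Step $n$ uses $O(1+\ln(1/\sigma_n))$ evaluations. The choice in (ii) satisfies (C2) because $\rho_E(\tau)\le\tau$. In (iii), we have $t\rho_E(2\sigma/t)\le K(2\sigma)^qt^{1-q}$ and $\inf_{t\ge2}t^{q-1}\gamma(t)>0$, so a small constant $\sigma$ suffices.

It remains to prove (iv). Put $\bar x=Pu$. By (i) and (3.4), both $\|x_n-z_n\|$ and $\|y_n-z_n\|$ are $O(1/n)$. For $w=R_\tau u$, apply (1.2) to $(w,(u-w)/\tau)$ and $(y_n,v_n)$. This gives
$$\limsup_n\langle u-w,J(y_n-w)\rangle\le\frac c\tau\|u-w\|^2.$$
Let $\tau\to\infty$. By Theorem 3.5 and the uniform continuity of $J$,
$$\limsup_n\langle u-\bar x,J(x_n-\bar x)\rangle\le0.\tag{3.17}$$
By (2.1) and convexity,
$$\begin{aligned}\|z_n-\bar x\|^2&\le\|x_n-\bar x\|^2-2\lambda\langle v_n,J(z_n-\bar x)\rangle,\\\|x_n-\bar x\|^2&\le\sum_{k<n}\pi_{n,k}\|z_{n-k}-\bar x\|^2+2\alpha_n\langle u-\bar x,J(x_n-\bar x)\rangle.\end{aligned}$$
Moreover, $\langle v_n,J(y_n-\bar x)\rangle\ge-c\|v_n\|^2$ and $\|J(z_n-\bar x)-J(y_n-\bar x)\|\to0$. Together with (i) and (3.17), these facts show that $a_n=n^2\|z_n-\bar x\|^2$ satisfies
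$$a_n\le\sum_{k<n}\omega_ka_{n-k}+n\varepsilon_n$$
for some nonnegative $\varepsilon_n\to0$. By induction, $a_n\le\sum_{i\le n}i\varepsilon_i=o(n^2)$. Hence $z_n\to\bar x$, and the other two sequences have the same limit. □

When $d>0$, neither the existence of a solution nor smoothness has to be assumed.

**Corollary 3.7.** *Let $E$ be a real Banach space, and assume (H) with $d>0$. Then (1.3) has exactly one solution $x^*$, and (3.16) satisfies*
$$\|y_n-x^*\|\le\frac{200(1+L/d)}n\|u-x^*\|.$$
*In particular, restarting from $y_n$ after $n=\lceil400(1+L/d)\rceil$ steps halves the distance to $x^*$.*

*Proof.* Put $\Theta=1/d+\sqrt{c/d}$. By (1.2), $\|y-y'\|\le\Theta\|v-v'\|$ on $A$, which gives uniqueness.

Given $(y,v)\in A$, let $y'=R_{3\Theta}y$ and $v'=(y-y')/(3\Theta)$. Then $3\|v'\|\le\|v\|+\|v'\|$, so $\|v'\|\le\|v\|/2$. Repeating this step gives a Cauchy sequence in $A$ with a limit $(x^*,0)$.

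Finally, apply Theorem 3.6(i) and $\Theta/\lambda\le L/d+\sqrt{L/d}\le2(1+L/d)$. □

For strict pseudocontractions, the factor $\ln\ln n$ can be removed in every space.

**Theorem 3.8.** *Let $0\le\nu<1$. There are a constant $N_\nu$ and an iterative method, depending only on $\nu$, with the following property. Let $C$ be a closed convex subset of any real Banach space, let $T:C\to C$ satisfy (1.5) and have a fixed point $x^*$, and let $u\in C$. Using only convex combinations and at most $N_\nu n$ values of $T$, the method produces $z_n\in C$ with*
$$\|z_n-Tz_n\|\le\|u-x^*\|/n.$$

*Proof.* Take $M=I$, $\Psi=-T$, and $A=I-T$ on $C$. By (1.5), $T$ is Lipschitzian with constant $L=(1+\sqrt\nu)/(1-\sqrt\nu)$. The inequality $\|a-a'\|^2\ge\|a\|^2-2\langle a',j\rangle$, $j\in J(a)$, shows that $A$ is $(\frac12,0)$-relaxed cocoercive.

Let $\mu\le1$ be the ratio in the proof of Lemma 3.1, with $\|y-y'\|$ scaled to $1$. Then $\lambda\|Ty-Ty'\|\ge\lambda+1-\mu$ and $\lambda\|v-v'\|\le1+\mu$. So (1.5) gives $(1-\mu)^2\le\nu(1+\mu)^2$, and (3.1) holds with $\kappa=L$.

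Step (3.2) becomes $y^+=(x+\lambda Ty)/(1+\lambda)$. Thus all points computed from $x\in C$ stay in $C$, and Lemma 3.2 holds on $C$ with the same proof.

Fix $\lambda=1/b$ and $0<\sigma\le\gamma(2)/4$. Let $Vx$ be the first component of $(y,v)=\mathcal S_{\lambda,\sigma}x$. Then $Vx^*=x^*$, and (3.4) gives $\lambda\|v\|\le2\|x-Vx\|$. For $x,x'\in C$, put $X=x-x'$ and $Y=Vx-Vx'$, and let $s\ge\|x-Vx\|+\|x'-Vx'\|$. By (1.2) and (3.4),
$$\|Y\|^2\le(\|X\|+2\sigma s)\|Y\|+4bs^2.\tag{3.18}$$

We need a second estimate, with constants depending only on $\nu$. Put $r=\|x-Vx\|$. By (3.1) and (3.4), $\|x-R_\lambda x\|\le(1+\kappa)r$, and hence $\|x-Tx\|=O(r)$. By (3.1) and (3.5), each application of $H_{\lambda,x}$ starts within $O(r)$ of $x$. It consists of a fixed number of steps, and $\|Tw-x\|\le L\|w-x\|+\|Tx-x\|$. Therefore every point $w$ in the computation of $Vx$ satisfies $\|w-Tw\|\le C_1r$.

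Compare the computations of $Vx$ and $Vx'$. Convex combinations do not increase the largest squared distance between corresponding points. By (1.5), each application of $T$ increases it by at most $C_1^2s^2$. There are $O(\ln(1/\sigma))$ applications, so
$$\|Y\|^2\le\|X\|^2+C_2\ln(1/\sigma)\,s^2.\tag{3.19}$$

Inequality (3.18) gives $\|Y\|-\|X\|\le(2\sigma+2\sqrt b)s\le\gamma(2)s$. If $s>0$ and $\|Y\|\ge ts$ with $t\ge2$, then (3.18) and (3.19) give
$$\frac{\|Y\|-\|X\|}s\le\frac{4b}t+\min\Big\{2\sigma,\frac{C_2\ln(1/\sigma)}t\Big\}\le\frac{\gamma(t)}2+\sqrt{\frac{2C_2\sigma\ln(1/\sigma)}t}.$$
Since $\inf_{t\ge2}\sqrt t\,\gamma(t)>0$, we can fix $\sigma=\sigma(\nu)$ so that this is at most $\gamma(t)$. Lemma 3.4 then applies to (3.9) with $z_n=Vx_n$. It gives $\|z_n-Tz_n\|\le200\|u-x^*\|/(\lambda n)$. □

We turn to the sharpness of the hypotheses, using the classical resisting oracle argument. Let $M=0$. A *deterministic method* is any rule that chooses $x_1$, and then chooses each $x_{i+1}$ from $\Psi x_1,\dots,\Psi x_i$. Its outputs are counted among these points.

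**Theorem 3.9.** *Let $cL^2\ge d+L$. For every deterministic method on $\ell^2$ and every $N$, there is an affine, $L$-Lipschitzian, $(c,d)$-relaxed cocoercive mapping $\Psi$ with a zero $x^*$ of norm one such that $\|\Psi x_i\|\ge L$ and $\|x_i-x^*\|\ge1$ for $i\le N$.*

*Proof.* Let $S$ be the right shift. Run the method on $\Psi_0x=L(Sx+e_1)$, and choose a unit vector $x^*$ orthogonal to $x_1,\dots,x_N$. Let $U$ be the linear isometry that equals $S$ on $\{x^*\}^\perp$ and sends $x^*$ to $-e_1$.

The mapping $\Psi x=LU(x-x^*)$ agrees with $\Psi_0$ at every $x_i$, so the method produces the same points for $\Psi$. These satisfy $\|\Psi x_i\|=L\|x_i-x^*\|\ge L$. Finally, $\|\Psi x-\Psi y\|=L\|x-y\|$ and $-L\ge d-cL^2$ give (1.2). □

The next theorem shows that the second assertion of Theorem AKW, unlike the first, fails in the standard 2-uniformly smooth spaces.

**Theorem 3.10.** *Let $2<p<\infty$ and $c>0$. There is $\varepsilon_0>0$ with the following property. For every deterministic method on $\ell^p$ and every $N$, there is a 1-Lipschitzian mapping $\Psi$ with a zero $x^*$ of norm one such that*
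$$\langle\Psi x,J(x-x^*)\rangle\ge-c\|\Psi x\|^2\quad\text{for all }x\in\ell^p,\tag{3.20}$$
*but $\|\Psi x_i\|\ge\varepsilon_0$ for $i\le N$.*

*Proof.* Extend the retraction of Lemma 2.4 by the identity outside the ball. This gives a $\Lambda$-Lipschitzian mapping $F$ on $\ell^p$. Choose $0<\delta\le\frac12$ with $2^{p+1}\Lambda\delta^{p-2}\le c$. Put $\Psi_0x=\delta F(x/\delta)$, $\eta=(\delta/2)^p$, and $\varepsilon_0=\delta/\Lambda$.

Run the method on $\Psi_0/\Lambda$. Choose a coordinate $m$ with $|(\Psi_0x_i)(m)|\le\eta$ for all $i\le N$. Let $\Phi$ replace the $m$th coordinate $s$ of a vector by
$$\chi(s)=\begin{cases}s,&s\le\eta,\\2\eta-s,&\eta\le s\le\frac12+\eta,\\s-1,&s\ge\frac12+\eta.\end{cases}$$
Then $\Psi=\Phi\Psi_0/\Lambda$ is 1-Lipschitzian and vanishes at $x^*=e_m$. It agrees with $\Psi_0/\Lambda$ at every $x_i$, so the method produces the same points, and $\|\Psi x_i\|\ge\varepsilon_0$.

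To verify (3.20), put $w=\Phi\Psi_0x$, $t=x(m)$, and
$$\Pi=\|x-e_m\|^{p-2}\langle w,J(x-e_m)\rangle=\sum_{i\ne m}w(i)|x(i)|^{p-2}x(i)+w(m)|t-1|^{p-2}(t-1).$$
If $\|x\|\ge\delta$ and $t\notin(0,2\eta)$, all the terms are nonnegative. If $\|x\|\ge\delta$ and $0<t<2\eta$, then $\Pi\ge-\eta$. If $\|x\|<\delta$, then $\|\Psi_0x\|=\delta$ and $w(m)\le\eta$, so Hölder's inequality gives $\Pi\ge-\delta^p-2^{p-1}\eta$.

In the last two cases, $\Pi\ge-2\delta^p$, $\|x-e_m\|\ge\frac12$, and $\|w\|\ge\|\Psi_0x\|-2\eta\ge\delta/2$. Hence
$$\langle w,J(x-e_m)\rangle\ge-2^{p+1}\delta^{p-2}\|w\|^2,$$
which gives (3.20). □

**Remark 3.11.** As regards the inclusion problem, Theorem 3.6 improves [1, Theorem 3.4] in the following respects.

(a) It covers nonaccretive operators, up to the sharp threshold $cL^2<d+L$. Under the assumptions of [1], the mappings $I-\rho_i\Psi_i$ are nonexpansive, so (1.4) satisfies (H) in $E\oplus_2E$ with $c=d=0$.

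(b) Strong convergence requires only uniform smoothness. The residual bound requires no geometric assumption.

(c) The order in (iii) cannot be improved over the class of $q$-uniformly smooth spaces. Indeed, $1/n$ is already the best order of deterministic methods for nonexpansive mappings in Euclidean spaces of large dimension [22]. The same applies to Theorem 3.8.

We do not treat the additional countable family or the general viscosity term of [1], and we make no claim that the factor $\ln\ln n$ in (ii) is necessary. Our constants are very large, and (3.16) stores all previous iterates. The results concern the order of the number of evaluations.

We close with the two examples announced in the introduction.

**Example 3.12.** Let $2<p<\infty$, $0<a\le1$, and $0<\beta\le\frac13$ with $\beta^{p-2}\le a/2$. On the two-dimensional space $\ell^p_2$, define
$$B_\beta(s_1,s_2)=\big(-a\beta^2s_1/4-a\beta s_2,\ \beta s_1+s_2\big).$$
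Then $\|B_\beta\|\le2$. For $x=(1,-t)$,
$$\|x\|^{p-2}\langle B_\beta x,Jx\rangle=a\beta(t-\beta/4)-(\beta-t)|t|^{p-2}t.$$
This is nonnegative for $t\ge\beta/2$. For $t<\beta/2$, we have $\beta-t\ge\max\{\beta/2,|t|\}$, so it is at least $-5a(\beta-t)^2$. Hence $B_\beta$ is $(5a,0)$-relaxed cocoercive.

By Hölder's inequality, the same holds for the direct sum $\Psi$ on $\ell^p$ of such blocks along a sequence $\beta\to0$. Thus $cL=10a$ can be as small as we like. For each $\lambda>0$ and all small $\beta$, the function
$$s\mapsto\|e_1+sB_\beta e_1\|^p=(1-sa\beta^2/4)^p+s^p\beta^p$$
is strictly decreasing on $[0,\lambda]$. Comparing $e_1+\lambda B_\beta e_1$ with $0$, we see that $(1-\alpha)I+\alpha R_\lambda$ is not nonexpansive for any $\lambda>0$ and $0<\alpha\le1$.

**Example 3.13.** Let $0<d<cL^2$ and $a=\min\{L,cL^2-d\}$. On the Euclidean plane, let $\Psi$ be $L$ times a rotation, chosen so that $\langle\Psi x,x\rangle=-a\|x\|^2$. Then $\Psi$ is $(c,d)$-relaxed cocoercive. Let $M(t,0)=\{at+1\}\times\mathbb R$, with empty values off the first axis. Then $M$ is $m$-accretive, but $(\Psi+M)(t,0)=\{1\}\times\mathbb R$, so (1.3) has no solution. Thus, once $cL^2>d$, Corollary 3.7 fails if (1.2) is imposed on $\Psi$ alone.
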